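# The cost of learning to stabilize a partially observed linear system is root-exponential in its order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system must be stabilized before it can be controlled well. We study what this costs for a partially observed system of order $d$ with one input, one output and white gaussian noise. We assume only that some unknown feedback law has closed-loop gain at most $\Gamma$. The system may be unstable and non-minimum phase, and its memory may be arbitrarily long. For each fixed large $\Gamma$ and every horizon $T\ge e^{\sqrt d}$, we prove that the minimax expected energy lies between
$$\Omega\big(T+e^{c\sqrt d}\big)\qquad\text{and}\qquad O(T\log T)+e^{O(\sqrt d\log^2 d)}.$$
The start-up cost is therefore independent of the memory, and is neither polynomial nor exponential in the order. Without a bound on the order, the minimax energy is $T^{\widetilde\Theta(\log\Gamma)}$. The upper bound rests on an extrapolation inequality for rational functions that applies at all but $\widetilde O(\sqrt d)$ time scales. The lower bound hides a new interpolation constraint at each of about $\sqrt d$ scales.

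## 1. Introduction

We study the control of an *unknown* linear time-invariant system
$$x(t+1)=Ax(t)+B\big(u(t)+\xi(t)\big),\qquad y(t)=Cx(t)+\eta(t),\qquad x(0)=0, \tag{1}$$
along a single trajectory. The state $x(t)\in\mathbb R^d$ is hidden. The input $u(t)$ and output $y(t)$ are scalars, and the variables $\xi(t),\eta(t)$ are independent $N(0,1)$. The controller chooses $u(t)$ after seeing $y(0),\dots,y(t)$, and pays $y(t)^2+u(t)^2$.

Lee [Lee22] showed that a stable system without process noise can be identified at a rate governed by its order, with only logarithmic dependence on its memory. He raised the possibility of similar improvements in adaptive control. Control brings a further difficulty: an unstable system grows while it is being learned. Regret analyses usually assume stability or a known stabilizing controller. Without such an assumption, Chen and Hazan [CH21] proved that a cost of $2^{\Omega(d)}$ is unavoidable. Their example has $d$ inputs and $d$ outputs, so it leaves open what the *hidden* dimension costs.

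**Question:** If a system would be easy to control were it known, what does it cost not to know it? How does that cost depend on the order and on the memory?

We show that the cost is $\exp(\widetilde\Theta(\sqrt d))$, whatever the memory.

The square root has a simple explanation. A system can surprise the controller at each time scale, and each surprise can multiply the signal by a constant. After $j$ surprises the signal is $e^{\Theta(j)}$ times the noise. A feature that stays invisible at this signal-to-noise ratio needs about $j$ states. Hence $J$ surprises need order about $J^2$. Our two main theorems make the two directions of this argument rigorous.

### 1.1 Notation

**Power series.** A sequence $f$ is identified with $\sum_{t\ge0}f(t)\lambda^t$, so convolution is multiplication. We write $f\equiv_t g$ if the first $t$ coefficients agree. We put $z=(y;u)$ and $Z_t=\sum_{\tau<t}z(\tau)\lambda^\tau$. The unit circle $\mathbb T$ carries normalized length measure.

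**Norms.** The Euclidean and operator norms are both written $|\cdot|$. We write $\|f\|_t$ for the $\ell^2$ norm of the first $t$ coefficients, and $\|f\|_\infty$ for the supremum over the unit disc. Define
$$[f]_t=\min\{\|g\|_\infty: g\equiv_t f\}.$$
This quantity is submultiplicative, and $\|f\|_t\le[f]_t\le\sqrt t\,\|f\|_t$.

**Control theory.** Write the transfer function of (1) as $-b(\lambda)/a(\lambda)$, with coprime real polynomials of degree at most $d$ and $b(0)=0$. Let $o$ be the real polynomial without zeros in the closed disc such that $|o|^2=|a|^2+|b|^2$ on $\mathbb T$. The *normalized coprime factorization* is the row
$$\Theta=(\Theta_y,\Theta_u)=(a,b)/o .$$
It satisfies $\|\Theta\|_\infty=1$. With $w=(\eta;-\xi)$, the system (1) becomes
$$\Theta z=v,\qquad v:=\Theta w .$$
Write $o=o(0)\prod_{i=1}^d(1-\bar\alpha_i\lambda)$ with $|\alpha_i|<1$. We call the $\alpha_i$ the *poles* of $\Theta$. They are the poles of the steady-state Kalman filter, padded with zeros, and $\max_i(1-|\alpha_i|)^{-1}$ is the memory.

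**Constants.** The letters $K$ and $c$ denote positive absolute constants that may change between occurrences.

## 2. Main results

**Definition 2.1.** A system is *$\Gamma$-stabilizable* if there is a column $X=(X_y;X_u)$ with real coefficients such that $\Theta X=1$ and $\|X\|_\infty\le\Gamma$.

Put $X^\perp=(-X_u,X_y)$ and $\Theta^\perp=(-\Theta_u;\Theta_y)$. Then
$$I=X\Theta+\Theta^\perp X^\perp,\qquad |\Theta|\ge1/\Gamma\ \text{ in the disc}. \tag{2}$$
The feedback law $X^\perp z=0$ gives $z=X\Theta w$. It has gain at most $\Gamma$ and expected cost at most $\Gamma^2T$ over $T$ steps.

Definition 2.1 is the standard requirement that the optimal robust stability margin be at least $1/\Gamma$ [GM89, GS90]. It does not bound the memory. For example, the systems $A=1+1/L$, $B=1/L$, $C=1$ have bounded $\Gamma$ as $L\to\infty$.

**Problem 2.2.** For $d,\Gamma,T\ge2$, estimate
$$V(d,\Gamma,T)=\inf_{\text{controller}}\ \sup_{\text{system}}\ \mathbb E\sum_{t<T}\big(y(t)^2+u(t)^2\big).$$
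The supremum is over $\Gamma$-stabilizable systems of order at most $d$. The controller knows $d,\Gamma,T$ and may be nonlinear and randomized.

Our controller works in rounds of geometrically increasing length. In each round it injects a probe whose spectrum dominates that of the entire past trajectory. It then commits to the model that fits the data and is simplest *at the current time scale*.

Fix $\Lambda=\lceil\Gamma^{K_1}\rceil$ and $R=(d\Gamma)^{K_2}$, where $K_1$ and then $K_2$ are large constants. Let $n_i(\rho)=\#\{j:|\alpha_j-\alpha_i|\le\rho\}$. A pole $\alpha_i$ is *active at scale $t$* if
$$\frac1{Rt}\le1-|\alpha_i|\le\frac Rt\qquad\text{or}\qquad n_i\Big(\frac{3R}t\Big)\ge2\,n_i\Big(\frac1{Rt}\Big). \tag{3}$$
A *model* is a $\Gamma$-stabilizable $\widehat\Theta$ of order at most $d$, together with a witness $\widehat X$. Given a noise level $\nu$, a model is *consistent at time $\tau$* if $[\widehat\Theta z]_\tau\le\nu\sqrt\tau$.

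> **Algorithm 1** (input: $d,\Gamma,\nu$). Set $u(0)=0$. For $t=1,\Lambda,\Lambda^2,\dots$, run the following round, with $t'=\Lambda t$.
>
> 1. Let $H$ be the harmonic extension of $|Z_t|^2$ from $\mathbb T$ to the disc. Let $P$ be a real polynomial without zeros in the closed disc such that
> $$|P(\zeta)|^2=H(e^{-1/t}\zeta)+\Gamma^{162}\nu^2t'\qquad(\zeta\in\mathbb T).$$
> 2. Run two phases, $[\tau,\tau')=[t,20t)$ and then $[\tau,\tau')=[20t,t')$. In each phase:
>    - Among the models consistent at time $\tau$, select one with the fewest active poles at scale $t$. If there is none, take $\widehat\Theta=(1,0)$.
>    - Choose a real $\psi\equiv_\tau\widehat X^\perp z/P$ of least sup norm, and put $\kappa=8\max(1,\|\psi\|_\infty)$.
>    - Choose the inputs of the phase so that
> $$\widehat X^\perp z\equiv_{\tau'}P\,(\psi+\kappa\lambda^\tau). \tag{4}$$

Equation (4) determines each input causally, because $\widehat X_y(0)=1/\widehat\Theta_y(0)\ne0$. Ties are broken by a fixed measurable rule. Appendix B chooses $\nu$ and adds a restart rule for unusually large noise.

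**Theorem 2.3 (upper bound).** For all $d,\Gamma,T\ge2$,
$$V(d,\Gamma,T)\le\Gamma^K\,T\log T+\exp\big(\Gamma^K\sqrt d\,\log^2d\big).$$

**Theorem 2.4 (lower bound).** If $\Gamma\ge K$, $d\ge K\log\Gamma$ and $T\ge(\log\Gamma)^K$, then
$$V(d,\Gamma,T)\ge\exp\Big(c\min\Big\{\sqrt{d\log\Gamma},\ \frac{\log\Gamma}{\log\log\Gamma}\log T\Big\}\Big).$$

Measurement noise alone gives $V\ge T$, so these theorems imply the two-sided estimate in the abstract. The second term in the minimum is also nearly sharp.

**Theorem 2.5 (no bound on the order).** For all $\Gamma,T\ge2$, one controller has expected cost at most $T^{K\log\Gamma}$ on all $\Gamma$-stabilizable systems of all orders.

**Remark 1.** No bound of the form $\operatorname{poly}(d,\Gamma,T)$ is possible. For every $a$ there is a constant $\Gamma$ for which systems of order $O(\log^2T)$ force cost $T^a$. Each of these systems has cost $O(T)$ when it is known.

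**Remark 2.** A controller with worst-case gain $\gamma$ from $w$ to $z$ has expected cost at most $2\gamma^2T$. For large $\Gamma$ and $d\ge K\log\Gamma$, the proof of Theorem 2.4 therefore gives $\gamma\ge\exp(c\sqrt{d\log\Gamma})$. In particular, no controller has a uniformly bounded gain on all $\Gamma$-stabilizable systems.

**Remark 3.** The upper bounds are information-theoretic, since selecting a model is a nonconvex search. They bound total cost and do not assert sublinear regret. The dependence on $\Gamma$ in Theorems 2.3 and 2.4 does not match.

Section 4 proves Theorems 2.3 and 2.5. Appendix C proves Theorem 2.4.

## 3. Related work

### 3.1 Learning to control

Square-root regret is known for partially observed systems that are stable or come with a stabilizing controller [SSH20, Sim20]. The constants depend on decay rates. Ziemann and Sandberg [ZS22] give local lower bounds, and Liu [Liu26] classifies minimax regret rates on fixed compact parameter sets. These results do not address a start-up cost that is uniform in the memory.

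The closest work is [CH21], which proves exponential upper and lower bounds for black-box control with an observed state. A worst-case gain version appears in [CGHM21]. Tsiamis et al. [TZMMP22] prove exponential lower bounds for underactuated systems by exploiting poor controllability. Our hard systems have one input, one output and a fixed robustness margin. We know of no earlier superpolynomial lower bound or subexponential upper bound for this class.

### 3.2 Adaptive and robust control

Mårtensson [Mår85] showed that very little prior knowledge suffices for asymptotic stabilization, without a uniform bound on the transient. Uniform guarantees for switching controllers typically use a finite or compact model set [FB86, Mor96, Ran21]. Our class is not compact in the gap metric, because it contains arbitrarily narrow resonances at every frequency.

Several of our ingredients are classical.

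- Testing consistency through $[\cdot]_t$ follows time-domain model validation [PKTKN94].
- Describing white noise by deterministic spectral constraints follows Paganini [Pag96].
- Lemma 4.2 is an inequality of Turán–Remez type [Naz93]. Its new feature is that only active poles enter the exponent.
- Lemma 4.3 is the light-edge counting argument of [ST83].
- Each step of the lower bound uses the interpolation constraints behind the waterbed effect [FL85]. The new point is that these steps compound while the margin stays bounded.
- Treating geometric time scales separately is also the organizing idea of [Lee22].

## 4. Proof of main theorem

Call $v$ *$\nu$-flat up to $T$* if $[v]_\tau\le\nu\sqrt\tau$ for all $\tau\le T$. We first bound $\|z\|_T$ under this deterministic condition. Replacing $v$ by a minimizer in the definition of $[v]_T$ changes nothing before time $T$. We may therefore assume flatness for all $\tau$, so the true system is always a consistent model.

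The discrepancy between the truth and a model is
$$\Delta=\widehat\Theta\,\Theta^\perp=\Theta_y\widehat\Theta_u-\Theta_u\widehat\Theta_y .$$
It is rational of degree at most $2d$, with $\|\Delta\|_\infty\le1$ and $\Delta(0)=0$.

The following two lemmas are proved in Appendix A. The first shows that the data determine the system at distance about $1/\tau'$ from the circle and deeper. The second moves this knowledge closer to the circle.

**Lemma 4.1 (identification).** Consider a phase $[\tau,\tau')$ and any model consistent at $\tau'$. Let $|\lambda|=e^{-x}$ with $x\ge80/\tau'$. Suppose that $|P|\ge\Gamma\nu\sqrt{t'}\,e^{x\tau'/2}$ at all points of the disc within distance $x$ of $\lambda$. Then $|\Delta(\lambda)|\le e^{-x\tau'/40}$.

**Lemma 4.2 (extrapolation).** Let $s\ge8$ and $t\ge R\ge(6\Lambda sd)^{32}$. Let $\rho=s/t$ and $|\lambda_0|=e^{-1/(\Lambda t)}$. Suppose that $\Theta$ and $\widehat\Theta$ each have at most $k$ active poles at scale $t$. Suppose also that $|\Delta(\lambda)|\le e^{-s/4}$ whenever $|\lambda-\lambda_0|=\rho$ and $|\lambda|\le e^{-\rho/2}$. Then
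$$|\Delta(\lambda_0)|\le e\,(4\Lambda s)^{2k}e^{-s/32}.$$

Put $k=\lceil\sqrt d\rceil$. Call the round starting at $t$ *regular* if $t\ge R$ and the true system has at most $k$ active poles at scale $t$.

**Lemma 4.3.** At most $K\sqrt d\,\log d\,\log R$ rounds are irregular.

*Proof.* Fix a pole $\alpha_i$. The first condition in (3) holds in at most $K\log R$ rounds.

For the second condition, split the rounds into $\lceil\log_2(3R^2)\rceil$ residue classes. Within a class, the intervals $[1/(Rt),3R/t]$ do not overlap. The monotone function $n_i$ takes values in $[1,d]$, so it doubles across at most $\log_2d$ of these intervals.

Each pole is thus active in at most $K\log d\log R$ rounds. Sum over the $d$ poles and divide by $k$. At most $K\log R$ further rounds have $t<R$. ∎

Let $\sigma=\log(4\Gamma^2)$. We have $|P|\ge\Gamma^{81}\nu\sqrt{t'}$ throughout the disc, and $e^{20\sigma}\le\Gamma^{80}$. By Lemma 4.1 and the maximum principle, every model selected at a time $\tau$ satisfies
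$$|\Delta(\lambda)|\le\frac1{4\Gamma^2}\qquad\text{for }|\lambda|\le e^{-40\sigma/\tau}. \tag{5}$$
For $\tau=1$, this follows instead from $|\Delta(\lambda)|\le|\lambda|$.

We also need two properties of the probe:
$$\|Z_t/P\|_\infty\le K,\qquad \Big|\frac{P(\lambda)}{P(\zeta)}\Big|^{\pm1}\le2\big(1+t|\lambda-\zeta|\big)\quad(|\lambda|\le1,\ \zeta\in\mathbb T). \tag{6}$$
Put $r=e^{-1/t}$. The de la Vallée Poussin kernel reproduces $Z_t$, and its modulus is at most $K$ times the Poisson kernel of radius $r$. Cauchy–Schwarz then gives the first property.

For the second, Harnack's inequality gives
$$|P(\lambda)/P(\zeta)|^{\pm1}\le2|1-r^2\bar\zeta\lambda|/(1-r^2)\qquad(\lambda\in\mathbb T).$$
The maximum principle, applied to $P^{\pm1}/(1-r^2\bar\zeta\lambda)$, extends this to the disc.

From now on, the $\Delta$ of a round refers to the model used in its second phase. The next lemma confines large amplification to the places where that model is wrong.

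**Lemma 4.4.** In every round, $z\equiv_{t'}P\varphi$ for an analytic $\varphi$ satisfying
$$\|\varphi\|_\infty\le e^{K\Lambda\log^2\Gamma},\qquad |\varphi(\lambda)|\le\Gamma^K\ \text{ wherever }|\Delta(\lambda)|\le\frac1{2\Gamma^2}.$$
The constants do not depend on the choice of $\Lambda$.

*Proof.* Consider the model of either phase. By (2), $\Theta=(\Theta\widehat X)\widehat\Theta-\Delta\widehat X^\perp$. On the disc in (5), this gives $|\Theta\widehat X|\ge1/(2\Gamma)$.

The matrix with rows $\Theta$ and $\widehat X^\perp$ has determinant $\Theta\widehat X$. Its inverse is therefore analytic and bounded by $4\Gamma^2$ on that disc. Using (4), the bound $[v/P]_{t'}\le1$, and Fact D.1, we obtain
$$[z/P]_{\tau'}\le4\Gamma^2e^{40\sigma\tau'/\tau}(1+2\kappa). \tag{7}$$

In the first phase, (6) gives $\kappa\le K\Gamma$, so $[z/P]_{20t}\le\Gamma^K$. In the second phase we therefore have $\kappa\le\Gamma^K$. Hence $z/P\equiv_{t'}\varphi_1$ for some $\varphi_1$ with $\|\varphi_1\|_\infty\le\Gamma^{K\Lambda}$.

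Applying (2) to the model and then to the truth gives
$$z=\widehat X(\widehat\Theta X)\,v+\widehat\Theta^\perp\widehat X^\perp z+Sz,\qquad S=\Delta\widehat XX^\perp .$$
Thus $z/P\equiv_{t'}\varphi_0+Sz/P$ with $\|\varphi_0\|_\infty\le\Gamma^K$. Iterate this relation $m=\lceil K\Lambda\log_2\Gamma\rceil$ times and set
$$\varphi=\sum_{i<m}S^i\varphi_0+S^m\varphi_1 .$$
Both bounds follow from $|S|\le\Gamma^2|\Delta|$. ∎

Define the set of bad frequencies of a round by
$$\mathcal B=\Big\{\zeta\in\mathbb T:\ |\Delta(e^{-1/t'}\zeta)|>\frac1{2\Gamma^2}\Big\}.$$

**Lemma 4.5.** In every round, $|\mathcal B|\le\G^Kd/t$, where $\G=\Gamma$. In a regular round, moreover, $|P|\le M\nu\sqrt{t'}$ on $\mathcal B$, where $M=(d\Gamma)^{K\sqrt d}$.

*Proof.* The map $\Delta$ covers the unit disc at most $2d$ times. The area formula therefore gives $\sum_jj|\Delta_j|^2\le2d$ for its coefficients.

Put $x=2\sigma/t$. By Parseval,
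$$\int_{\mathbb T}\big|\Delta(e^{-1/t'}\zeta)-\Delta(e^{-x}\zeta)\big|^2\le\sum_jjx|\Delta_j|^2\le2dx .$$
By (5), the difference in the integrand is at least $1/(4\Gamma^2)$ on $\mathcal B$. This proves the first claim.

For the second, choose $s=Kk\log(d\Gamma)$ so that $e(4\Lambda s)^{2k}e^{-s/32}\le1/(2\Gamma^2)$. Choose $K_2$ so that $R\ge(6\Lambda sd)^{32}$.

Suppose that $|P(\zeta)|\ge10s\Gamma e^{20s}\nu\sqrt{t'}$. By (6), $|P|\ge\Gamma e^{20s}\nu\sqrt{t'}$ within distance $4s/t$ of $\zeta$.

Take $\lambda_0=e^{-1/t'}\zeta$. Every point $\lambda$ in the hypothesis of Lemma 4.2 is within $2s/t$ of $\zeta$, and has $|\lambda|=e^{-x}$ with $s/(2t)\le x\le2s/t$. Lemma 4.1, applied to the first phase, gives $|\Delta(\lambda)|\le e^{-xt/2}\le e^{-s/4}$.

The selected model has no more active poles than the truth. Lemma 4.2 now shows that $\zeta\notin\mathcal B$. ∎

**Lemma 4.6.** If $v$ is $\nu$-flat up to $T$, then Algorithm 1 achieves
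$$\|z\|_T\le\nu\Big(\Gamma^K\sqrt T+\exp\big(\Gamma^K\sqrt d\log^2d\big)\Big).$$

*Proof.* We track the broad and the spiky parts of the spectrum separately. Say that a function on $\mathbb T$ has *type* $(\mu,\beta)$ if its modulus is at most $f_1+f_2$, where $\|f_1\|_{L^4}\le\mu$ and $\|f_2\|_{L^2}\le\beta$. Initially, $Z_1$ has type $(\Gamma\nu,0)$.

Suppose that $Z_t$ has type $(\mu,\beta)$. Poisson averaging is a contraction on $L^1$ and $L^2$. By Minkowski's inequality, $P$ has type $(\bar\mu,\beta)$, where $\bar\mu=\mu+\Gamma^{81}\nu\sqrt{t'}$. Lemma 4.4 and (6) give
$$\big|(P\varphi)(e^{-1/t'}\zeta)\big|\le4|P(\zeta)|\big(\Gamma^K+e^{K\Lambda\log^2\Gamma}\mathbf 1_{\mathcal B}(\zeta)\big).$$
By Fact D.2, $Z_{t'}$ has type $(\mu',\beta')$ with
$$\mu'=\Gamma^{K_0}\bar\mu,\qquad \beta'=\Gamma^{K_0}\beta+E\,\|P\mathbf 1_{\mathcal B}\|_{L^2},\qquad E=e^{K\Lambda\log^2\Gamma}. \tag{8}$$
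The constant $K_0$ does not depend on $\Lambda$. Choose $K_1$ so that $\Lambda\ge\max(400,16\Gamma^{4K_0})$. The first recursion in (8) then gives $\bar\mu\le\Gamma^K\nu\sqrt t$ in every round.

By Hölder's inequality and Lemma 4.5,
$$\|P\mathbf 1_{\mathcal B}\|_{L^2}\le\begin{cases}\beta+\Gamma^K\nu(dt)^{1/4}&\text{in every round},\\ M\Gamma^K\nu(dt)^{1/4}&\text{in a regular round}.\end{cases}$$
Put $b=\beta/(\nu t^{1/4})$ and $D=EM\Gamma^Kd^{1/4}$. Then $b'\le2Eb+D$ in every round, and $b'\le b/2+D$ in a regular round.

Thus $\max(b,2D)$ does not increase in a regular round, and grows by a factor of at most $3E$ in any other. By Lemma 4.3, at all times
$$b\le Q:=\exp\big(\Gamma^K\sqrt d\log^2d\big).$$
In the round with $t\le T<t'$, we get
$$\|z\|_T\le\mu'+\beta'\le\nu\Gamma^K\big(\sqrt T+QT^{1/4}\big).$$
Finally, $QT^{1/4}\le\sqrt T+Q^2$. ∎

*Proof of Theorem 2.3.* Apply Lemma B.1 to the bound in Lemma 4.6. ∎

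*Proof of Theorem 2.5.* Run Algorithm 1 with $\Lambda=20$ and no second phase. Select any consistent $\Gamma$-stabilizable model, of any order.

The proofs of Lemma 4.1 and of (5)–(7) do not use the order. They give
$$\|z\|_{20t}\le\Gamma^K\|P\|_{L^2}\le\Gamma^K\big(\|z\|_t+\nu\sqrt t\big).$$
Hence $\|z\|_T\le\nu T^{K\log\Gamma}$, and Lemma B.1 completes the proof. ∎

## 5. Open problems

**Computation.** Can the bound in Theorem 2.3 be achieved in polynomial time?

**Regret.** Is regret $\exp(\widetilde O(\sqrt d))+\operatorname{poly}(d)\,\widetilde O(\sqrt T)$ achievable for fixed $\Gamma$, uniformly in the memory? This would require much less probing at frequencies where nothing unusual has been seen.

**Dependence on the margin.** Is $\sqrt{d\log\Gamma}$ the correct exponent?

**Several inputs.** How does the cost interpolate between our result and the exponential bound of [CH21]?

**Worst-case noise.** Lemma 4.6 allows arbitrary flat disturbances. Is the worst-case $\ell^2$ gain also at most $\exp(\widetilde O(\sqrt d))$?

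## Appendix A. Identification and extrapolation

### A.1 Proof of Lemma 4.1

Direct expansion gives $\Delta z=\Theta^\perp(\widehat\Theta z)-\widehat\Theta^\perp(\Theta z)$. By consistency, $[\Delta z]_{\tau'}\le2\nu\sqrt{\tau'}$.

Multiply by the feedback row used during the phase and apply (4). With $F=\lambda^\tau+\psi/\kappa$, this yields
$$\Delta F\equiv_{\tau'}\varepsilon,\qquad|\varepsilon|\le\Gamma\nu\sqrt{t'}/|P|\le1$$
for some analytic $\varepsilon$. Since $|F|\le2$, Schwarz's lemma gives
$$|\Delta F|\le|\varepsilon|+3|\lambda|^{\tau'}. \tag{9}$$
The function $F$ has zeros, so we divide by it only on average.

Regard all functions as functions of $\omega$ in the right half-plane, where $\lambda=e^{-\omega}$. Let the point of interest be $\omega=2a+i\theta$, so $x=2a$. Put
$$s=a\tau'/20\ge2,\qquad I=\{a+i(\theta+y):|y|\le a\}.$$
By (9) and the hypothesis, $|\Delta F|\le4e^{-20s}$ on $I$.

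Let $\omega_1=a/s+i\theta$. Since $\tau'\ge20\tau$, we have $|F(\omega_1)|\ge e^{-1}-1/8\ge1/5$. In the strip $0<\operatorname{Re}\omega<a$, harmonic measure from $\omega_1$ has density
$$\frac{\sin(\pi/s)}{2a\big(\cosh(\pi y/a)+\cos(\pi/s)\big)}\ge\frac1{13sa}\qquad\text{on }I.$$
The function $\log(|F|/2)$ is subharmonic and nonpositive. Its mean over $I$ is therefore at least $-\frac{13}2s\log10\ge-15s$. It follows that the mean of $\log|\Delta|$ over $I$ is at most $\log2-5s$.

In the half-plane $\operatorname{Re}\omega>a$, harmonic measure from $2a+i\theta$ has density at least $1/(2\pi a)$ on $I$. Since $\log|\Delta|$ is also subharmonic and nonpositive, its value at that point is at most $(\log2-5s)/\pi\le-s$. This is the claim. ∎

### A.2 Proof of Lemma 4.2

Let $\alpha$ range over the $2d$ poles of the two systems, and put $b_\alpha(\lambda)=(\lambda-\alpha)/(1-\bar\alpha\lambda)$. The quotient $\Delta/\prod b_\alpha$ is analytic outside the unit disc, including at infinity. The maximum principle therefore gives, throughout the plane,
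$$|\Delta|\le\prod_\alpha\max(1,|b_\alpha|),\qquad |b_\alpha|^2=1+\frac{(|\lambda|^2-1)(1-|\alpha|^2)}{|1-\bar\alpha\lambda|^2}. \tag{10}$$
Let $\zeta=\lambda_0/|\lambda_0|$, and let $\mathcal D$ be the disc of radius $\rho$ about $\lambda_0$. Note that $\rho\le1/10$. We divide the poles into three groups.

*Far poles:* $|\alpha-\zeta|>R/t$. On $\mathcal D$ we have $|1-\bar\alpha\lambda|\ge|\alpha-\zeta|/2$ and $|\lambda|^2-1\le3\rho$. Also $1-|\alpha|^2\le2|\alpha-\zeta|$. Hence
$$|b_\alpha|^2\le1+24s/R\le1+1/d.$$

*Near inactive poles.* By (3), these satisfy $1-|\alpha|<1/(Rt)$.

Any two that belong to the same system are within $2/(Rt)$ of each other. Otherwise their discs of radius $1/(Rt)$ would be disjoint. The pole whose disc contains fewer poles would then satisfy the second condition in (3).

So there are $\zeta_1,\zeta_2\in\mathbb T$ such that each pole of this group is within $3/(Rt)$ of some $\zeta_i$. Let $\Omega$ be $\mathcal D$ with the closed discs of radius $\rho_0=1/(\sqrt R\,t)$ about $\zeta_1,\zeta_2$ removed. Then $\lambda_0\in\Omega$.

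On $\Omega$ we have $|1-\bar\alpha\lambda|\ge|\lambda-\zeta_i|/2$ and $|\lambda|^2-1\le3|\lambda-\zeta_i|$. Hence
$$|b_\alpha|^2\le1+24/\sqrt R\le1+1/d.$$

*Near active poles.* There are at most $2k$ of these. For each, put
$$c_\alpha(\lambda)=\frac{1-\bar\alpha\lambda}{\max(\rho,|1-\bar\alpha\lambda_0|)} .$$
On $\mathcal D$, both $|c_\alpha|$ and $|c_\alpha b_\alpha|$ are at most $2$. Also $|c_\alpha(\lambda_0)|\ge1/(2\Lambda s)$.

Let $f=\Delta\prod c_\alpha$, the product being over the third group. By (10), $f$ is analytic on $\Omega$ and $|f|\le e4^k$ there.

The quarter of $\partial\mathcal D$ facing the origin lies in $|\lambda|\le e^{-\rho/2}$. On that arc, $|f|\le4^ke^{-s/4}$.

Brownian motion from $\lambda_0$ hits a given removed disc before leaving $\mathcal D$ with probability at most
$$\frac{\log^+\big(3\rho/|\lambda_0-\zeta_i|\big)}{\log(3\rho/\rho_0)}\le\frac{\log(6\Lambda s)}{\frac12\log R}\le\frac1{16}.$$
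The arc therefore has harmonic measure at least $1/4-2/16=1/8$ in $\Omega$. The two-constants theorem gives $|f(\lambda_0)|\le e4^ke^{-s/32}$. Dividing by $\prod|c_\alpha(\lambda_0)|$ completes the proof. ∎

## Appendix B. From flat noise to expected cost

**Lemma B.1.** Fix $T$ and $\gamma\ge\max(\Gamma,\sqrt T)$. Suppose that for each $\nu$ there is a controller with the following guarantee on a class of $\Gamma$-stabilizable systems: for every $T'\le T$, if $v$ is $\nu$-flat up to $T'$, then $\|z\|_{T'}\le\gamma\nu$. Then some controller achieves $\mathbb E\|z\|_T^2\le K\gamma^2\log\gamma$ on that class.

*Proof.* Start the controller at level $\nu_0=K\sqrt{\log\gamma}$. Suppose that the current level is $\nu$ and the proposed $u(\tau)$ would make $\|z\|_{\tau+1}>2\gamma\nu$. In that case play $u(\tau)=0$. At time $\tau+1$, start a fresh copy at level $\max(\nu_0,2\|z\|_{\tau+1})$.

The fresh copy faces the noise $\lambda^{-\tau-1}(v-\Theta Z_{\tau+1})$. Its norm over the remaining horizon is at most $\|v\|_T+\|z\|_{\tau+1}$. Consequently, a copy with level $\nu\ge2\|v\|_T$ faces $\nu$-flat noise and is never stopped.

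When a copy is stopped, the bound $|\Theta_y(0)|\ge1/\Gamma$ gives $|y(\tau)|\le\Gamma(2\gamma\nu+\|v\|_T)$. Hence every level is at most $\nu_0+K\gamma^2\|v\|_T$, and in all cases
$$\|z\|_T\le2\gamma\nu_0+K\gamma^3\|v\|_T. \tag{11}$$

The gaussian sequence $v$ has covariance at most the identity, so $\mathbb E\|v\|_T^4\le3T^2$. By Bernstein's inequality, the sup norm of its first $\tau$ terms is at most twice their maximum modulus on $7\tau$ equally spaced points of $\mathbb T$. A union bound shows that $v$ fails to be $\nu_0$-flat up to $T$ with probability at most $KT^2e^{-c\nu_0^2}$.

When $v$ is flat, the cost is at most $\gamma^2\nu_0^2$. By (11) and Cauchy–Schwarz, the complementary event contributes at most $1$ if the constant in $\nu_0$ is large. ∎

## Appendix C. Lower bound

This appendix has its own parameters. Let $s$ be an integer larger than a suitable absolute constant, and let $J\ge1$. Put
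$$h_j=s^{-2j},\quad r_j=e^{-h_j},\quad t_j=s/h_j,\quad n=20sJ,\quad T_0=n/h_J .$$
Then $T_0\le s^{4J}\le e^{sJ/8}$.

**Proposition C.1.** For every controller, there is an $e^{Ks}$-stabilizable system of order at most $43sJ^2$ on which
$$\mathbb E\|z\|_{T_0}^2>T_0\,e^{sJ/4}.$$

*Proof of Theorem 2.4.* Take $s=\lfloor(\log\Gamma)/K\rfloor$ and
$$J=\Big\lfloor\min\Big\{\sqrt{d/(43s)},\ \frac{\log T}{4\log s}\Big\}\Big\rfloor .$$
The hypotheses give $J\ge1$. Since $T_0\le T$, Proposition C.1 gives the claim. ∎

### C.1 The hard systems

A rational row $\Psi=(\Psi_y,\Psi_u)$ with $\Psi_y(0)\ne0=\Psi_u(0)$ defines a system through $\Psi(z-w)=0$. We start from $\Psi_0=(e^{-s},-\lambda)$.

At step $j\in\{1,\dots,J\}$, we either keep the current system or modify it at a point $p=r\zeta$ with $\zeta\in\mathbb T$. Here and below, $h,r,t$ abbreviate $h_j,r_j,t_j$.

The modification uses a low-order imitation of a delay. Define
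$$\phi(\lambda)=\begin{cases}\lambda^{2t}&\text{if }2t\le n,\\[2pt] \Big(\dfrac{\varpi\lambda}{1-(1-\varpi)\lambda}\Big)^n\ \text{ with }\varpi=\dfrac n{2t}&\text{if }2t>n,\end{cases}\qquad g_0(\lambda)=\phi(\lambda)\frac{1-r}{1-r\lambda}.$$
The function $\phi$ is a probability generating function with mean $2t$. By the binomial Chernoff bound, its first $t$ coefficients sum to at most $e^{-n/6}$. By Jensen's inequality, $g_0(r)\ge e^{-2s}/2$.

Take either the real parts or the imaginary parts of the coefficients of $g_0(\bar\zeta\lambda)$. One of these choices gives a real series $g$ with $|g(p)|\ge e^{-2s}/4$.

Let $q=b_pb_{\bar p}$, with the Blaschke factors of Appendix A.2. Define
$$\Psi_j=\Psi_{j-1}(qI+gN),\qquad N=\begin{cases}\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)&\text{if }|\Psi_{j-1,y}(p)|\ge|\Psi_{j-1,u}(p)|,\\[2pt] \left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)&\text{otherwise.}\end{cases} \tag{12}$$
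Since $g(0)=0$ and $q(0)\ne0$, this row again defines a system. Each step adds at most $2n+2$ to the order. All these systems therefore have order at most $43sJ^2$.

Put $\chi_j=(1-r)\big(|1-\bar p\lambda|^{-1}+|1-p\lambda|^{-1}\big)$. The definitions and the identity in (10) give, on the closed disc,
$$|g|\le\chi_j/2\le1,\qquad 1-|q|\le4\chi_j,\qquad |q'|+|g'|\le8/h+2t+1/h\le3t. \tag{13}$$
In particular, $\|\Psi_j\|_\infty\le2^{j+1}$.

### C.2 The margin does not deteriorate

**Lemma C.2.** Every system constructed above is $e^{Ks}$-stabilizable, with $K$ independent of $J$.

*Proof.* **Step 1: smoothness near the circle.** Let $\mathcal A_j=\{1-2h_{j+1}\le|\lambda|\le1\}$. We claim that
$$|\Psi_j|\ge6^{-j}/2,\qquad|\Psi_j'|\le36t_j|\Psi_j|\qquad\text{on }\mathcal A_j. \tag{14}$$
This holds for $j=0$, and it persists at a step that keeps the system.

At a modifying step, the identity in (10) gives $|q|\ge1-32/s^2\ge1/2$ on $\mathcal A_j$. Since $N^2=0$,
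$$|(qI+gN)^{-1}|\le|q|^{-1}+|q|^{-2}. \tag{15}$$
This is at most $6$ on $\mathcal A_j$, which proves the first bound. The second follows from
$$|\Psi_j'|\le6(72t_{j-1}+3t_j)|\Psi_j|\le36t_j|\Psi_j|.$$

**Step 2: the effect of one modification.** Let $\ell_j=\log(|\Psi_j|/|\Psi_{j-1}|)$, and put $\vartheta=e^{-3s}$.

Suppose that $|\lambda-p|\le\vartheta h$. By (13), $|g|\ge e^{-2s}/8$, and clearly $|q|\le2\vartheta$. By (14) for $j-1$ and the choice of $N$, we have $|\Psi_{j-1}N|\ge|\Psi_{j-1}|/2$. Hence $\ell_j\ge-3s$. The same holds near $\bar p$.

At all other points, $|q|\ge\vartheta^2/9$, so (15) gives $\ell_j\ge-13s$. Where $\chi_j\le1/10$, (13) gives $|\ell_j|\le10\chi_j$. Altogether,
$$|\ell_j|\le Ks\min(1,\chi_j). \tag{16}$$
We also have $|\ell_0|\le Ks$ for $\ell_0=\log|\Psi_0|$.

**Step 3: summing over scales.** Let $O$ be the outer function with $|O|=|\Psi_j|$ on $\mathbb T$. Since $\Psi_j$ has no zero in the closed disc, the normalized factorization is $\Theta=\Psi_j/O$. Writing $\mathcal P$ for the Poisson integral,
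$$-\log|\Theta(\lambda)|=\sum_{i=0}^j\big(\mathcal P[\ell_i](\lambda)-\ell_i(\lambda)\big).$$
Put $\delta=1-|\lambda|$. The term $i=0$ is at most $Ks$. The other terms fall into three cases.

- Suppose $h_i\le\delta$. Then $\chi_i(\lambda)\le2h_i/\delta$ and $\mathcal P[\chi_i^2](\lambda)\le Kh_i/\delta$. By (16), the term is at most $Ks\sqrt{h_i/\delta}$.
- Suppose $h_{i+1}\ge\delta$. By (14) and (16), every $\zeta'\in\mathbb T$ satisfies
$$|\ell_i(\zeta')-\ell_i(\lambda)|\le K\min(s,t_i|\zeta'-\lambda|)\le Ks\sqrt{|\zeta'-\lambda|/h_i}.$$
The Poisson mean of $|\zeta'-\lambda|^{1/2}$ is at most $K\sqrt\delta$. The term is therefore at most $Ks\sqrt{\delta/h_i}$.
- At most one index remains, and its term is at most $Ks$.

Both series are geometric, so $|\Theta|\ge e^{-Ks}$ in the disc. The corona theorem (Fact D.3) completes the proof. ∎

### C.3 The amplification compounds

*Proof of Proposition C.1.* Suppose that one controller has $\mathbb E\|z\|_{T_0}^2\le Q:=T_0e^{sJ/4}$ on every system of Appendix C.1. Let $Z$ and $W$ be the truncations of $z$ and $w$ to $T_0$ terms. Define
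$$m_\Psi(r)=\max_{|\lambda|=r}\mathbb E_\Psi|Z(\lambda)| .$$
We will choose the steps so that
$$m_{\Psi_j}(r_{j+1})\ge e^{s(j+1)/4}\qquad(0\le j\le J). \tag{17}$$
For $j=J$, this contradicts the bound $m_\Psi\le\sqrt{T_0Q}\le e^{sJ/4}$.

Under $\Psi_0$, we have $y(1)=e^s(u(0)+\xi(0))+\eta(1)$. Hence $\mathbb E|y(1)|\ge e^s\sqrt{2/\pi}$, and Cauchy's formula gives (17) for $j=0$.

Assume (17) for $j-1$. Choose $p$ to attain $m:=m_{\Psi_{j-1}}(r)$. Let $\mathbb E_0$ refer to the system $\Psi=\Psi_{j-1}$, and $\mathbb E_1$ to its modification (12) at $p$. Let $m_0$ and $m_1$ be the corresponding maxima at radius $r_{j+1}$.

Let $f=u$ in the first case of (12), and $f=y$ in the second. Let $F$ be the corresponding coordinate of $Z$.

**The two systems force different values of $F(p)$.** For either system, the product of its row with $Z-W$ vanishes to order $T_0$ at the origin. By Schwarz's lemma, its expected modulus at $p$ is at most
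$$e^{-n}\,2^{J+1}\cdot3\sqrt{T_0Q}.$$
This remains at most $1$ after division by $6^{-J}e^{-2s}/4$. By (14), the larger coordinate of $\Psi(p)$ has modulus at least $6^{-J}$. Also $\mathbb E|W(p)|\le a:=\sqrt2\,s^j$.

For the old system, the constraint bounds the other coordinate of $(Z-W)(p)$ by its $f$-coordinate, up to the error just estimated. For the new system $q(p)=0$, so the constraint involves the $f$-coordinate alone. Therefore
$$m\le2\,\mathbb E_0|F(p)|+3a+1,\qquad\mathbb E_1|F(p)|\le a+1. \tag{18}$$

**The systems are nearly indistinguishable before time $t$.** Let $\varepsilon=g/q$, regarded as a formal power series. Its first $t$ coefficients have $\ell^1$ norm at most $e^{-n/6}(2te^s)^2$, and $\varepsilon(0)=0$.

The equation of the new system is equivalent to
$$\Psi(z-\widetilde w)=0,\qquad\widetilde w=w-\varepsilon N(z-w).$$
The new system is thus the old one, driven by gaussian noise with a predictable drift. By the chain rule and data processing, the relative entropy between the two laws of the first $t$ terms of $z$ satisfies
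$$\mathrm{KL}\le\tfrac12\,\mathbb E_1\|\varepsilon N(z-w)\|_t^2\le9Q\,e^{-n/3}(2te^s)^4 .$$
Let $S$ be any statistic of these terms with $|S|\le\sqrt{T_0}\,\|z\|_t$. Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives
$$\big|\mathbb E_0|S|-\mathbb E_1|S|\big|\le2\sqrt{\mathrm{KL}\cdot T_0Q}\le e^{-n/6}e^{3sJ}\le1. \tag{19}$$

**Changing $F(p)$ after time $t$ is expensive.** Put $\varrho=r/r_{j+1}$, so that $\varrho^t\le e^{-s/2}$. Take
$$S=\sum_{\tau<t}\big(1-\varrho^{2(t-\tau)}\big)f(\tau)p^\tau .$$
Then
$$F(p)-S=\varrho^t\sum_{\tau<T_0}\varrho^{|\tau-t|}f(\tau)(r_{j+1}\zeta)^\tau .$$
By Fact D.1, the last sum averages $F$ over the circle of radius $r_{j+1}$ against a kernel of $L^1$ norm one. Hence
$$\mathbb E_i|F(p)-S|\le e^{-s/2}m_i\qquad(i=0,1).$$

Combining this with (18) and (19) gives
$$m\le2e^{-s/2}(m_0+m_1)+5a+5 .$$
For large $s$ we have $m\ge e^{sj/4}\ge10(a+1)$. It follows that
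$$\max(m_0,m_1)\ge e^{s/2}m/8\ge e^{s/4}m.$$
Let $\Psi_j$ be whichever of the two systems attains this maximum. This proves (17), and hence the proposition. ∎

## Appendix D. Facts from complex analysis

**Fact D.1.** For $0<\varrho<1$ and an integer $t$, the Fourier multiplier $\varrho^{|j-t|}$ is convolution with a modulated Poisson kernel, which has $L^1$ norm one. Consequently, if $f$ is analytic on $|\lambda|\le e^{-x}$, then
$$[f]_t\le e^{xt}\max_{|\lambda|=e^{-x}}|f|.$$
To see this, take $\varrho=e^{-x}$ and apply the multiplier $\varrho^{|j-t|-t}$ to $f(\varrho\,\cdot)$. This restores the first $t$ coefficients of $f$.

**Fact D.2.** The multiplier $e^{j/t}\mathbf 1_{0\le j<t}$ has norm at most $K$ on both $L^2(\mathbb T)$ and $L^4(\mathbb T)$. It sends $f(e^{-1/t}\,\cdot)$ to the first $t$ terms of $f$. The bound follows from Fact D.1 and M. Riesz's theorem on Fourier partial sums.

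**Fact D.3** (Carleson's corona theorem with Wolff's bound [Gar07, Chapter VIII]). If $\Theta$ is an analytic row of length two with $\delta\le|\Theta|\le1$ in the disc, then there is an analytic $X$ with $\Theta X=1$ and $\|X\|_\infty\le K\delta^{-4}$. If $\Theta$ has real coefficients, averaging $X(\lambda)$ with $\overline{X(\bar\lambda)}$ gives a solution with real coefficients.
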